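# The Budget for Discovering Hidden Classes from Conditionally Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory machine learning buys values of new features, under a budget, to uncover classes hidden under wrong labels in the training data. Its existing guarantees concern prediction of the given labels. We study the budget needed to discover the classes themselves. We assume that the $K$ candidate features are independent given the true class, sub-Gaussian, and have bounded means.

The answer is governed by the *explorable energy* $\Phi_\Delta(B)=\sum_j\min\{\Delta_j^2,B\Delta_j^4/K\}$, where $\Delta$ is the difference of two class means. Suppose there are at most $r$ classes, each of probability at least $\pi$, and every pair has explorable energy at least of order $r^2$ times a logarithm. Then a polynomial-time cascade discovers all classes with $\widetilde O(\mathrm{poly}(r)B/\pi^2)$ queries, however they are labeled.

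For two classes with binary features and independent symmetric mean differences, we prove two lower bounds for every distribution of feature strengths. First, even a learner given the true labels has error at least $\frac14e^{-O(\Phi)}$. Second, on sufficiently large pools, hiding a class multiplies the optimal budget by $1/\pi$ up to logarithms, when computation is unrestricted.

## 1. Introduction

We consider training data containing classes that nobody has named. A manufacturer, for example, may file every returned battery under one of two known faults, although further faults exist. Thousands of additional measurements are possible, each at a price. Most are irrelevant, and each relevant one shifts only slightly from one fault to another. Selecting the measurements seems to require knowing which batteries have the new faults, and finding those batteries seems to require the measurements.

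Zhao, Shan, Zhang and Zhou [1] introduced *exploratory machine learning* (ExML) for such *unknown unknowns*. Their learner rejects uncertain samples, spends a budget on finding one good new feature, and cascades the resulting models. Their theorems compare it with a learner that knows the best feature, in terms of a rejection risk on the given labels. They do not assert that a hidden class is found. Hidden classes that receive confident labels are left to future work.

We address the question behind that framework: *how much more must be spent on features when the classes are unknown?* For conditionally independent sub-Gaussian features with bounded means, we obtain the following answers.

- **Discovery.** Any number $r$ of classes, each of probability at least $\pi$, can be discovered in polynomial time with $\widetilde O(\mathrm{poly}(r)B/\pi^2)$ queries. The condition is that every pair has explorable energy at least of order $r^2$ times a logarithm at budget $B$ (Theorem 2). No sparsity, rank or conditioning assumption is made on the means, and none on the labels.
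- **Comparison with supervision.** In a two-class benchmark with an arbitrary distribution of feature strengths, the same energy limits every adaptive learner that has the true labels (Theorem 1). For constant $\pi$ and inverse-polynomial error, those labels save at most logarithmic factors in the budget and a constant in the error exponent (Corollary 1).
- **Rare classes.** On sufficiently large pools in this benchmark, the optimal budget is $\widetilde\Theta(1/\mathbb E\Delta_1^4)$ with true labels and $\widetilde\Theta(1/(\pi\,\mathbb E\Delta_1^4))$ without them (Corollary 2). The upper bound with $1/\pi$ uses exhaustive search.

With complete samples, this problem includes sparse clustering, where efficient algorithms are believed to need quadratically more data than supervised ones [2, 3]. An uneven allocation of the budget avoids that barrier.

## 2. ExML with Discovery as the Goal

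### 2.1 Problem Formulation

**Training Dataset.** Samples are i.i.d. and plentiful. Each has an unobserved true class $c$, which occurs with probability $\pi_c\ge\pi$. The learner knows $\pi$ and an upper bound $r\le1/\pi$ on the number of classes. The observed labels and original features are arbitrary, and our algorithms do not use them.

**Candidate Features and Cost Budget.** Each sample has candidate features $z\in\mathbb R^K$. A query reveals one feature of one sample at unit cost. Repeating a query gives nothing new. Write $\mu^c=\mathbb E[z\mid c]$ and $\Delta^{ab}=\mu^a-\mu^b$.

**Assumption 1.** Given $c$, the coordinates of $\xi=z-\mu^c$ are independent and satisfy $\mathbb E[e^{t\xi_j}\mid c]\le e^{t^2/2}$ for all $t$. Moreover, $|\mu_j^c|\le1/2$.

The noise law may depend on both the class and the feature. Conditionally independent features in $[0,1]$ qualify after a shift.

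**Testing Stage.** A classifier *discovers the classes with error $\delta$* if its outputs can be matched bijectively with the true classes so that every class-conditional error is at most $\delta$. In particular, it finds the number of classes.

**Remark 1 (Role of the rejection model).** The learner may first restrict attention to a subpopulation defined by the free information, such as the samples rejected in [1]. Our results apply whenever Assumption 1 holds there. Rejection can therefore help by increasing $\pi$, but confident predictions need not be trusted.

### 2.2 Explorable Energy

For $\Delta\in\mathbb R^K$ and $B\ge0$, define
$$\Phi_\Delta(B)=\sum_{j=1}^K\min\Big\{\Delta_j^2,\ \frac BK\Delta_j^4\Big\}.$$
Feature $j$ contributes $\Delta_j^2$ to the squared distance between two classes. Recognizing it takes about $\Delta_j^{-2}$ labeled queries, so only a fraction $\min\{1,B\Delta_j^2/K\}$ of the pool can be examined that closely.

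## 3. A Polynomial-Time Approach

The approach has three components: a model cascade, feature exploration, and class discovery.

To see the idea, take two balanced classes and let a fraction $f$ of the features have gap $\gamma$. A normalized score built from $k$ informative features has covariance about $\sqrt k\gamma^2$ with a new informative feature. Testing a candidate against this score takes about $1/(k\gamma^4)$ samples. Finding $2k$ informative features requires testing about $2k/f$ candidates. Each doubling therefore costs about $1/(f\gamma^4)$, independently of $k$. This is what a supervised learner pays in total.

With several classes, a growing score may follow a strong distinction and lose a weak one. We therefore keep all scores and repeat each doubling several times. A volume argument shows that one of the repetitions serves all distinctions at once.

The inputs are $r$, $\pi$, $\delta\in(0,1)$ and an integer $B\ge2$. Set
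$$L=\log\frac{eKB}{\pi\delta},\qquad D=\lceil C_0rL\rceil,$$
where $C_0$ is a sufficiently large absolute constant. A *probe* is a unit vector $p\in\mathbb R^K$, with score $\langle p,z\rangle$. Maxima over empty sets are zero.

We use one subroutine, **Span**, which takes vectors in a normed space and a tolerance $\zeta$. Initially nothing is selected. While some vector is farther than $3r\zeta$ from every combination of selected vectors whose coefficients have $\ell_1$-norm at most $2r$, Span selects such a vector. It stops after at most $D$ selections.

### 3.1 Model Cascade

Sections 3.1 and 3.2 are run independently for each *scale* $\gamma\in\{1/2,1/4,\dots\}$ with $2\gamma>B^{-1/4}$. There are at most $L$ scales. Let $k_*$ be the largest power of two not exceeding $\max\{1,(\gamma D)^{-2}\}$, and put
$$\theta=\gamma\sqrt\pi/D^6,\qquad \zeta_k=\theta^2\sqrt k,\qquad N=1+2D(k_*-1).$$

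Include each feature independently in a subpool $F$ with probability $\kappa=\min\{1,B\gamma^2/K\}$. Send each member of $F$ independently to a *reserve* $H$ with probability $1/2$, and otherwise to one of $N$ *cells* chosen uniformly.

The algorithm keeps a set $\mathcal P$ of probes supported on the cells opened so far. To *measure* a set $A$ of new features *at level $k$*, take $n=\lceil D/\zeta_k^2\rceil$ fresh samples, query $A$ and all opened cells, and form
$$\widehat C_{jp}=\frac1n\sum_{i=1}^n z_{ij}\langle p,z_i\rangle,\qquad j\in A,\ p\in\mathcal P.$$

**Algorithm 1 (Cascade).** Open one cell and let $\mathcal P$ consist of its coordinate vectors. For each power of two $k<k_*$, in increasing order, perform the following *layer* $D$ times.

1. Open $2k$ new cells and measure their union at level $k$.
2. In each new cell, run Span on the rows of $\widehat C$, in $\ell_\infty$ with tolerance $\zeta_k$. Let $I$ be the set of all features selected in this layer.
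3. Run Span on the columns of $\widehat C$ restricted to $I$, in $\ell_2$ with tolerance $\sqrt{2kD}\,\zeta_k$.
4. Add to $\mathcal P$ an orthonormal basis $\mathcal Q$ of the span of the selected columns, extended by zero outside $I$.

### 3.2 Feature Exploration

Measure the reserve $H$ at level $k_*$. Run Span on the rows, in $\ell_\infty$ with tolerance $\zeta_{k_*}$, and remove the selected rows. Perform $D^4/\gamma^2$ such rounds on the same matrix. Let $S$ be the set of all features removed, over all scales.

No query made so far depends on the answer to another query.

### 3.3 Class Discovery

Query $S$ on $\lceil D(|S|+D)/\pi^2\rceil$ fresh samples, which form the rows of a matrix $Z$. Assign the features of $S$ independently and uniformly to $2r$ parts. For each part $T$, let $\Pi_T$ project onto the top $r$ left singular vectors of $Z_T^\top Z_{S\setminus T}$, or onto all of $\mathbb R^T$ if $|T|\le r$. Define the seminorm
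$$\|z\|_*=\max_T\|\Pi_Tz_T\|_2.$$

Finally, query $S$ on $\lceil D/\pi\rceil$ fresh samples. Greedily choose a maximal subset of *representatives* whose pairwise $\|\cdot\|_*$-distances exceed $2\sqrt D$. Classify a new sample by its nearest representative.

## 4. Theoretical Analysis

We first bound what can be achieved with the true labels, and then analyze learning without them. All proofs are in Appendix A.

### 4.1 Supervised Learning with Known Classes

Our lower bounds use the following *benchmark*. Let $\nu$ be any symmetric distribution on $[-1/2,1/2]$, and draw $\Delta_1,\dots,\Delta_K$ independently from $\nu$. In class 0 the features are independent uniform signs. In class 1, which has probability $\pi\le1/2$, they are independent signs with means $\Delta_j$. Assumption 1 holds. Put $\Phi_\nu=\mathbb E\Phi_\Delta$.

A learner knows $\nu$, queries adaptively, and sees all $K$ features of the test sample for free. Its *error* is the mean of its two class-conditional errors, averaged over all randomness. A *supervised* learner is also told the class of every training sample.

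**Theorem 1 (Limit of supervised learning).** In the benchmark, every supervised learner with budget $B$ has error at least
$$\max\Big\{\tfrac14e^{-44\Phi_\nu(B)},\ \tfrac12-\tfrac12\sqrt{22\Phi_\nu(B)}\Big\}.$$

### 4.2 Exploratory Learning with Unknown Classes

Assumption 1 is in force. "With high probability" means outside an event of probability at most $\exp(O(r(L+\log D))-\Omega(D))$, with constants independent of $C_0$. Since $\log D\le\log(2C_0)+2L$, this is below $\delta/10$ for large $C_0$.

The key lemma says that a matrix computed without labels contains, in its column span, the estimates a supervised learner would compute.

**Lemma 1 (Cascade).** With high probability, the following holds at every scale $\gamma$. Let $\widehat C$ be the measurement of the reserve. There is $G\subseteq F$ with $|F\setminus G|\le2rD+4r/\gamma^2$ such that, for every pair $a,b$, some $\alpha\in\mathbb R^{\mathcal P}$ satisfies
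$$\zeta_{k_*}\|\alpha\|_1\le\frac{\gamma}{60r},\qquad |(\widehat C\alpha)_j-\Delta^{ab}_j|\le\frac{\gamma}{20r}\quad\text{for all }j\in G\cap H.$$

**Lemma 2 (Exploration).** With high probability, every pair with $\Phi_{\Delta^{ab}}(B)\ge2000rD$ has $\|\Delta^{ab}_S\|_2^2\ge120rD$.

**Lemma 3 (Separation).** With high probability, every pair with $\|\Delta^{ab}_S\|_2^2\ge120rD$ has $\|\Delta^{ab}\|_*\ge5\sqrt D$.

These lemmas give the main result.

**Theorem 2 (Discovery in polynomial time).** Suppose Assumption 1 holds and $\Phi_{\Delta^{ab}}(B)\ge2000rD$ for all classes $a\ne b$. With probability at least $1-\delta$, the algorithm of Section 3 discovers the classes with error $\delta$, using at most
$$D^{31}B/\pi^2$$
queries in two batches. Its running time is polynomial in $K$, $B$, $1/\pi$ and $\log(1/\delta)$.

The required energy is $O(r^2L)$. We have not optimized the exponent 31.

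**Corollary 1 (Comparison with supervision).** There is an absolute constant $C$ such that the following holds in the benchmark, for every $\nu$. If some supervised learner with budget $B$ has error at most $e^{-CL}$, then with probability at least $1-2\delta$ the algorithm discovers both classes with error $\delta$, using $O(L^{31}B/\pi^2)$ queries and no labels.

**Remark 2 (Comparison with uniform allocation).** Take two balanced classes that differ by $\gamma$ in $s\le\sqrt K$ features, where $s\gamma^2$ is a large multiple of $L$. Theorem 2 uses $\widetilde O(Ks)$ queries. Uniform allocation buys complete samples, and there is evidence that efficient algorithms need about $s^2$ of them [2, 3]. That amounts to about $Ks^2$ queries.

### 4.3 Exploratory Learning with Rare Classes

With unrestricted computation, the dependence on $\pi$ can be determined.

**Theorem 3 (Discovery by exhaustive search).** Suppose Assumption 1 holds and $\Phi_{\Delta^{ab}}(B)\ge D^3$ for all $a\ne b$. There is an algorithm, not necessarily efficient, that with probability at least $1-\delta$ discovers the classes with error $\delta$ using at most $D^5B/\pi$ queries.

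**Theorem 4 (Cost of a hidden class).** There is an absolute $c>0$ such that the following holds in the benchmark, for every $\nu$. If $\Phi_\nu(\pi B)\le c/\log^2(2B)$, then every learner whose only information about the training samples comes from $B\ge1$ adaptive queries has error at least $0.45$.

**Corollary 2 (Optimal budgets).** In the benchmark, let $\nu$ be supported on $[-g,g]$, with $B_\nu=1/\mathbb E\Delta_1^4<\infty$. Put $\ell=\log(KB_\nu/\pi)$, and assume $K\ge g^2B_\nu\ell^{C}$ for a sufficiently large absolute constant $C$. Up to powers of $\ell$, the least budget attaining error $0.1$ is $B_\nu$ with the true labels and $B_\nu/\pi$ without them.

**Remark 3 (The two powers of $\pi$).** If a fraction $\pi$ of the features have constant gap, Theorems 3 and 2 give budgets of about $\pi^{-2}$ and $\pi^{-3}$. For a planted clique of relative size $\pi$, these are the query thresholds for unrestricted algorithms [7] and for non-adaptive low-degree algorithms [8]. This suggests that the extra factor in Theorem 2 is a computational necessity, but we do not prove it.

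## 5. Related Work

**Exploratory and Budgeted Learning.** The setting and the comparison with a better-informed learner come from [1]. Learning with limited attributes [16] and classification with rare and weak features [17] both assume correct labels.

**Clustering with Entry Queries.** The closest works are [5] and [6]. Castro, Lugosi and Savalle [5] detect one correlated set of coordinates under a budget on entries, and show that non-uniform sampling can help. They do not learn a classifier. Graf, Thuot and Verzelen [6] cluster two groups when an entry can be measured repeatedly with fresh noise. Finding a member of the second group then costs about $K/(\pi\|\Delta\|_2^2)$ for bounded gaps. In our model an entry has only one value, so many weak features must be combined, and the fourth moment replaces the second.

**Mixture Learning.** Sparse clustering from complete samples, including its computational limits, is studied in [2, 3, 4]. Section 3.3 uses the feature splitting of Chaudhuri and Rao [9]. Splitting into $2r$ parts lets us avoid any condition on how the means are spread over the features.

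**Planted Subgraphs.** The adaptive lower bound of [7] concerns budgets at which queries are unlikely to hit the planted part at all. In Theorem 4, the learner may make polynomially many informative queries, and we must show that it cannot use them to steer later ones.

**Algorithmic Ingredients.** Span is a noisy variant of the barycentric spanner [10]. Discarding a few extreme vectors in the analysis is related to outlier removal [11]. Growing a weak score resembles co-training [12], iterative thresholding [13] and seeded compressed sensing [14]. Trading pool size against accuracy is familiar from bandit allocation [15].

## 6. Conclusion

With conditionally independent features and enough explorable energy, hidden classes can be discovered efficiently without trusting any label. In the two-class benchmark the budget is nearly the supervised one when $\pi$ is constant, and on large pools the statistical price of rarity is $1/\pi$. The powers of $rL$ in our bounds are too large for direct practical use. Reducing them, settling the efficient dependence on $\pi$, and allowing dependent features remain open here.

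## References

1. P. Zhao, J.-W. Shan, Y.-J. Zhang, Z.-H. Zhou. Exploratory machine learning with unknown unknowns. arXiv:2002.01605.
2. M. Löffler, A. S. Wein, A. S. Bandeira. Computationally efficient sparse clustering. arXiv:2005.10817.
3. M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
4. B. Even, C. Giraud, N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
5. R. M. Castro, G. Lugosi, P.-A. Savalle. Detection of correlations with adaptive sensing. arXiv:1311.5366.
6. M. Graf, V. Thuot, N. Verzelen. Clustering items through bandit feedback: finding the right feature out of many. arXiv:2503.11209.
7. M. Z. Rácz, B. Schiffer. Finding a planted clique by adaptive probing. arXiv:1903.12050.
8. J. Mardia, K. A. Verchand, A. S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. arXiv:2402.05451.
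9. K. Chaudhuri, S. Rao. Learning mixtures of product distributions using correlations and independence. COLT, 2008.
10. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC, 2004.
11. J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
12. A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.
13. Z. Ma. Sparse principal component analysis and iterative thresholding. Annals of Statistics, 2013.
14. F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. Physical Review X, 2012.
15. L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband. JMLR, 2018.
16. E. Hazan, T. Koren. Linear regression with limited observation. ICML, 2012.
17. J. Jin. Impossibility of successful classification when useful features are rare and weak. PNAS, 2009.

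## Appendix A. Omitted Proofs

We state three useful lemmas, prove the theorems, and then prove the lemmas. We use $D\ge C_0rL$ to absorb absolute constants.

### A.1. Useful Lemmas

**Lemma 4.** Let $\mathbb B$ be the unit ball of a normed space of dimension at most $r$, and let $0<\zeta\le A$. Suppose $a_1,\dots,a_m\in A\mathbb B$ and, for each $i$,
$$a_i\notin2r\operatorname{conv}\big(\{\pm a_1,\dots,\pm a_{i-1}\}\cup\zeta\mathbb B\big).$$
Then $m\le r\log_2(A/\zeta)$.

**Lemma 5.** Suppose each input to Span is within $\zeta$ of a vector of norm at most $A$ in a common subspace of dimension at most $r$, and $0\le r\log_2(A/\zeta)<D$. When Span stops, every input is within $3r\zeta$ of a combination of selected inputs with coefficient $\ell_1$-norm at most $2r$.

**Lemma 6.** In the benchmark, let a supervised learner make at most $B$ queries on class 1. Let $m_j$ be the posterior mean of $\Delta_j$ given its transcript. Then $\mathbb E\sum_jm_j^2\le44\Phi_\nu(B)$.

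### A.2. Proof of Theorem 1

The likelihood of a transcript factorizes over features, so the $\Delta_j$ remain independent under the posterior. Given the transcript, a test sample of class 1 therefore consists of independent signs with means $m_j$. Its KL divergence from a sample of class 0 is at most $\sum_jm_j^2$.

By Lemma 6, the two joint laws of transcript and test sample have divergence at most $44\Phi_\nu(B)$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ and Pinsker's inequality give the two bounds. Only queries on class 1 were counted. ∎

### A.3. Proof of Theorem 2 and Corollary 1

*Correctness.* By Lemmas 2 and 3, distinct class means are at $\|\cdot\|_*$-distance at least $5\sqrt D$. A $1/2$-net in the range of each $\Pi_T$ shows that a fresh sample of any class has
$$\Pr[\|\xi\|_*>\sqrt D]\le2r\,5^re^{-D/8}\le\delta.$$
With high probability, the last $\lceil D/\pi\rceil$ samples include every class and all satisfy $\|\xi\|_*\le\sqrt D$. Their distances are then at most $2\sqrt D$ within a class and at least $3\sqrt D$ between classes. Each class thus has exactly one representative, and every test sample with $\|\xi\|_*\le\sqrt D$ is classified correctly.

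*Budget.* We have $B\gamma^4\ge1/16$ and $k_*\ge1/(2\gamma^2D^2)$. If $k_*\ge2$, then $N\ge Dk_*$, so a cell has expected size at most $DB\gamma^4$. By Chernoff's bound, with high probability these cells have size at most $2DB\gamma^4$, and at every scale $|F|\le DB\gamma^2$.

A layer at level $k$ queries at most $4Dk$ cells on at most $2D/(\theta^4k)$ samples. It costs at most $16D^3B\gamma^4/\theta^4\le D^{28}B/\pi^2$. Measuring the reserve costs at most $|F|\cdot2D/(\theta^4k_*)\le4D^{28}B/\pi^2$. There are at most $L$ scales, each with at most $2DL$ layers.

Also $|S|\le\sum_\gamma D^5/\gamma^2\le6D^5\sqrt B$, so Section 3.3 costs $O(D^{11}B/\pi^2)$. The total is at most $D^{31}B/\pi^2$. The computation consists of polynomially many linear programs, convex quadratic programs and matrix decompositions of polynomial size. This proves the theorem.

For Corollary 1, take $r=2$. If $C$ is large, Theorem 1 gives $\Phi_\nu(B)\ge4000rD$. Since $\Phi_\Delta(B)$ is a sum of independent variables in $[0,1]$, it is at least $2000rD$ with probability at least $1-\delta$. Theorem 2 now applies. ∎

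### A.4. Proof of Theorem 3

At each scale, draw $F$ as in Section 3.1 and put $k=500r^2D/\gamma^2$. Query $F$ on $n=\lceil2k/\pi\rceil$ samples. Write the data matrix as $Z=M+\Xi$, where the rows of $M$ are class means. With high probability, every class occurs at least $k$ times.

Give $\mathbb R^n$ the norm equal to the average of the $k$ largest absolute entries. On vectors that are constant on classes, this is the maximum norm.

Consider all probes with $k$ nonzero entries $\pm k^{-1/2}$ in $F$. For a fixed probe, a fixed signed average of $k$ entries of $\Xi p$ exceeds $\sqrt D$ with probability at most $e^{-kD/2}$. There are at most $(4Kn)^k$ choices in all. Hence, with high probability, $\|\Xi p\|\le\sqrt D$ for every such probe.

Run Span on the vectors $Zp$ with tolerance $\sqrt D$, and let $\mathcal Q$ be the selected probes. Lemma 5 applies with $A=\sqrt k$. So each $Mp$ is within $(3r+1+2r)\sqrt D\le6r\sqrt D$ of a combination of the vectors $Mq$, $q\in\mathcal Q$, with coefficient norm at most $2r$. It follows that
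$$|\langle p,\Delta^{ab}\rangle|\le2r\max_{q\in\mathcal Q}|\langle q,\Delta^{ab}\rangle|+12r\sqrt D.\tag{1}$$

Fix a pair $a,b$. Features with $|\Delta^{ab}_j|\le B^{-1/4}$ contribute at most 1 to the explorable energy. The $s_\gamma$ features with gaps in $(\gamma,2\gamma]$ contribute at most $16\kappa s_\gamma\gamma^2$. Some scale therefore has
$$\kappa s_\gamma\ge\frac{D^3-1}{16L\gamma^2}\ge2k.$$
With high probability, its subpool contains $k$ of these features. Then some probe has $\langle p,\Delta^{ab}\rangle\ge\gamma\sqrt k\ge22r\sqrt D$. By (1), a selected probe has $|\langle q,\Delta^{ab}\rangle|\ge5\sqrt D$.

Define $\|z\|_*=\max_q|\langle q,z\rangle|$ over the selected probes of all scales, and choose representatives as before. A fresh sample has $\|\xi\|_*>\sqrt D$ with probability at most $2DLe^{-D/2}$, so the correctness argument of A.3 applies.

Each scale costs $|F|n=O(r^2D^2B/\pi)$, and the representatives cost $O(D^2B/\pi)$. The total is at most $D^5B/\pi$. ∎

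### A.5. Proof of Theorem 4 and Corollary 2

We may assume that the learner uses only samples $1,\dots,B$ and never repeats a query. Let $u_i$ be the class of sample $i$. Call a query *useful* if its sample has class 1. If $\pi B<0.01$, then with probability at least $0.99$ no query is useful, and the claim follows from Theorem 1 with budget zero.

Otherwise put
$$B'=\lceil300\pi B\rceil\le400\pi B,\qquad J=\lceil\log_4(100B)\rceil,\qquad\eta=\frac1{36J}.$$
For small enough $c$, we have $\phi:=\Phi_\nu(B')\le400\Phi_\nu(\pi B)\le10^{-4}\eta^2$.

Interrupt the learner once it has made $B'$ useful queries. A supervised learner can simulate the interrupted one, so by A.2 its error is at least $0.49$. It suffices to show that interruption has probability at most $0.03$.

*Step 1: the posterior stays small.* Let $\mathcal F_t$ be generated by $u$, the learner's random seed, and the first $t$ answers of the interrupted process. Let $m_j(t)$ and $w_j(t)$ be the conditional means of $\Delta_j$ and $\Delta_j^2$. Put $y_j=|m_j|+2w_j$ if feature $j$ has received a useful query, and $y_j=0$ otherwise. Each $y_j$ is a nonnegative submartingale.

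Whether $j$ ever receives a useful query is independent of $\Delta_j$. By Lemma 6 and Jensen's inequality, at the final time
$$\mathbb E\|y\|_2^2\le88\phi+8\min\{K,B'\}\,\mathbb E\Delta_1^4\le96\phi.$$
By Doob's inequality, $\|y(t)\|_2\le\eta$ for all $t$, with probability at least $0.99$.

Let $\tau$ be the first time that $\|y\|_2>\eta$, or the final time if there is none. A useful answer $z$ changes $m_j$ to $(m_j+zw_j)/(1+zm_j)$ and at most triples $w_j$. So it multiplies $|m_j|+2w_j$ by at most 4. Initially $m_j=0$ and $w_j\le\sqrt\phi\le\eta$. Hence $\|y(t)\|_2\le9\eta$ for all $t\le\tau$.

*Step 2: no hidden sample stands out.* Fix $i$ with $u_i=1$, and define the martingales
$$X_j(t)=\mathbb E\Big[\frac{\Delta_jz_{ij}}{1+\Delta_jz_{ij}}\ \Big|\ \mathcal F_t\Big],\qquad W(t)=\sum_jX_j(t).$$
The fraction has mean zero given $\Delta_j$, so $X_j=0$ until $(i,j)$ is queried. It equals $\Delta_jz_{ij}-\Delta_j^2/(1+\Delta_jz_{ij})$, so $|X_j|\le y_j$.

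Each query changes at most one coordinate of $X$. Therefore, for any stopping time $\tau'\le\tau$,
$$\mathbb E[(W(\tau)-W(\tau'))^2\mid\mathcal F_{\tau'}]=\mathbb E[\|X(\tau)\|_2^2-\|X(\tau')\|_2^2\mid\mathcal F_{\tau'}]\le81\eta^2.$$
By the maximal inequality, $W$ moves by $18\eta$ between $\tau'$ and $\tau$ with conditional probability at most $1/4$. Its jumps up to time $\tau$ are at most $18\eta$. Reaching $1=36\eta J$ thus requires $J$ successive such moves, which has probability at most $4^{-J}$. With probability at least $0.99$, then, $W\le1$ up to time $\tau$ for every sample of class 1.

Let $R_i(t)$ be the likelihood ratio of the first $t$ answers for $u_i=1$ against $u_i=0$, with the other classes $u_{-i}$ fixed and $\Delta$ integrated out. It is a function of the transcript and $u_{-i}$. When $u_i=1$ and $t\le\tau$, factorization over features gives
$$R_i(t)^{-1}=\prod_j(1-X_j(t)).$$
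Since $\|X\|_2\le1/4$, on the event above $\log R_i\le W+\|X\|_2^2\le17/16$. So $R_i\le3$.

*Step 3: few queries are useful.* Consider the uninterrupted learner, and let $i_t$ be the sample it queries at time $t$. Conditioning on the past transcript and $u_{-i}$, Bayes' rule gives
$$\Pr[i_t=i,\ u_i=1,\ R_i(t-1)\le3]\le3\pi\Pr[i_t=i].$$
The expected number of useful queries made with $R_{i_t}(t-1)\le3$ is therefore at most $3\pi B$. With probability at least $0.99$, there are fewer than $B'$ of them.

On the events of Steps 1 and 2, an interruption would produce $B'$ such queries. Interruption thus has probability at most $0.03$, which proves the theorem.

For Corollary 2, note that $\Phi_\nu(B)\le B/B_\nu$, with equality for $B\le K/g^2$. Theorems 1 and 4 give the lower bounds.

For the upper bounds, take $\delta=0.01$ and $B=\lfloor B_\nu\ell^C\rfloor$. For large $C$ we have $\Phi_\nu(B)\ge2D^3$, so Theorem 3 applies with probability at least $0.99$. The learner names its two outputs by classifying a simulated sample of class 0. A supervised learner can draw both classes equally often, and so can use $\pi=1/2$. ∎

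### A.6. Proof of Lemma 1

Let $V$ have rows $v_j=(\sqrt{\pi_c}\,\mu^c_j)_c$, and put $f_c=e_c/\sqrt{\pi_c}$. Then $\mu^c=Vf_c$ and $\|v_j\|_2\le1/2$. For a probe $p$, put $u_p=V^\top p$, so that $\|u_p\|_2\le\sqrt K$. Write $|x|_{\mathcal P}=\max_{p\in\mathcal P}|\langle u_p,x\rangle|$. Our choice of $D$ ensures
$$r\log_2(\sqrt K/\theta^2)<D.\tag{2}$$

*Step 1: every cell sees every direction.* A finite set of vectors has a basis of maximum volume in its span. By Cramer's rule, every vector of the set has coefficients in $[-1,1]$ in that basis. Remove such a basis from $(v_j)_{j\in F}$, and do this $2DN$ times in succession. Let $G$ be the remaining features. Then
$$|F\setminus G|\le2rDN\le2rD+4r/\gamma^2.$$
Define the seminorm $\|x\|_G=\max_{j\in G}|\langle v_j,x\rangle|$.

If $\|x\|_G>0$, each removed basis meets the set $\{j\in F:|\langle v_j,x\rangle|\ge\|x\|_G/r\}$. Given $F$, a cell misses this set with probability at most $(1-\frac1{2N})^{2DN}\le e^{-D}$. By Sauer's lemma, there are at most $(K+1)^{2r+2}$ such sets. So with high probability, for every cell and every $x$,
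$$\|x\|_G\le r\max_{j\in\text{cell}}|\langle v_j,x\rangle|.\tag{3}$$

*Step 2: measurements have nearly low rank.* In a measurement at level $k$,
$$\widehat C_{jp}=\langle\tilde v_j,u_p\rangle+\frac1n\sum_iz_{ij}\langle p,\xi_i\rangle,\qquad\tilde v_j=\frac1n\sum_iz_{ij}f_{c_i}.$$
The samples are fresh and $j$ is outside the support of $p$. The terms $z_{ij}\langle p,\xi_i\rangle$ are therefore independent, centered, and have sub-exponential norm $O(1)$. Moreover, $\mathbb E\tilde v_j=v_j$, and each coordinate of $z_{ij}f_{c_i}$ has sub-Gaussian norm $O(\pi^{-1/2})$.

Bernstein's and Hoeffding's inequalities give, with high probability for all measurements,
$$|\widehat C_{jp}-\langle\tilde v_j,u_p\rangle|\le\zeta_k,\qquad\|\tilde v_j-v_j\|_2\le\zeta_k\sqrt{r/\pi}\le\theta/2.\tag{4}$$
The last inequality uses $k\le\gamma^{-2}$. The matrix $(\langle\tilde v_j,u_p\rangle)$ has rank at most $r$ and entries bounded by $\sqrt K$. By (2) and $|I|\le2kD$, Lemma 5 applies to every call of Span in Sections 3.1 and 3.2.

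*Step 3: a decomposition.* Fix a measurement at level $k$ with probes $\mathcal P$, and put $\rho=\theta\sqrt k$. For $\|x\|_2\le1$, let $\alpha$ minimize
$$\tfrac12\Big\|x-\sum_p\alpha_pu_p\Big\|_2^2+\rho\|\alpha\|_1.$$
Put $x_1=\sum_p\alpha_pu_p$, $x_2=x-x_1$ and $y=\widehat C\alpha$. Comparison with $\alpha=0$ and the optimality conditions give
$$\|x_2\|_2\le1,\qquad\zeta_k\|\alpha\|_1\le\theta,\qquad|x_2|_{\mathcal P}\le\rho.\tag{5}$$
Since $\|x_1\|_2\le2$, (4) gives
$$|y_j-\langle v_j,x_1\rangle|\le2\theta\quad\text{for every measured }j.\tag{6}$$

*Step 4: a layer amplifies $x_1$.* Suppose the measurement belongs to a layer. In each of its $2k$ cells, (3), (5), (6) and the row selection give
$$\|x_1\|_G\le2r^2\max_{l\in I\cap\text{cell}}|y_l|+5r^2\theta.$$
The cells are disjoint, so in one of them this maximum is at most $\|y_I\|_2/\sqrt{2k}$.

Let $\Pi$ project onto the span of $\mathcal Q$. The column selection gives $\|y_I-\Pi y_I\|_2\le3r\theta\sqrt{2kD}$. By (6), $\|y_I-(Vx_1)_I\|_2\le2\theta\sqrt{2kD}$. Finally, $\|\Pi(Vx_1)_I\|_2\le\sqrt D\,|x_1|_{\mathcal Q}$. Together these give
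$$\|x_1\|_G\le\frac{2r^2\sqrt D}{\sqrt{2k}}|x_1|_{\mathcal Q}+15r^3\sqrt D\,\theta\le\frac{D^3}{\sqrt{2k}}|x_1|_{\mathcal Q}+D^4\theta.\tag{7}$$

*Step 5: induction over levels.* We claim that from the beginning of level $k$ onward,
$$\|x\|_G\le\frac{D^3}{\sqrt k}|x|_{\mathcal P}+2D^4\theta\log_2k\qquad\text{whenever }\|x\|_2\le1.\tag{8}$$
For $k=1$, this follows from (3) for the first cell. Adding probes preserves (8).

Assume (8) at a level $k<k_*$. Call a layer *stable* if all of its new probes $q$ satisfy
$$u_q\in2r\operatorname{conv}\big(\{\pm u_p:p\in\mathcal P\}\cup\rho\mathbb B\big),$$
where $\mathcal P$ is the probe set before the layer and $\mathbb B$ is the Euclidean unit ball. One of the $D$ layers at this level is stable. Otherwise, one violating $u_q$ from each layer would contradict Lemma 4 and (2).

Apply Step 3 at a stable layer. By (5), $|x_2|_{\mathcal Q}\le2r\rho$. Using (8) for $x_2$ and (7) for $x_1$,
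$$\|x\|_G\le D^3\theta+2D^4\theta\log_2k+\frac{D^3}{\sqrt{2k}}\big(|x|_{\mathcal Q}+2r\rho\big)+D^4\theta.$$
Since $1+\sqrt2\,r\le D$, this proves (8) at level $2k$.

*Step 6: the reserve.* Apply Step 3 to the measurement of $H$, with $x=\sigma(f_a-f_b)$ and $\sigma=\sqrt{\pi/2}$. Then $\|x\|_2\le1$ and $Vx=\sigma\Delta^{ab}$. For $j\in G\cap H$, (5), (6) and (8) give
$$|y_j-\sigma\Delta_j^{ab}|\le2\theta+\|x_2\|_G\le2\theta+D^3\theta+2D^4\theta\log_2k_*\le D^5\theta.$$
Since $\theta/\sigma=\sqrt2\,\gamma/D^6$, the vector $\alpha/\sigma$ has both required properties. ∎

### A.7. Proof of Lemma 2

Fix a pair and write $\Delta=\Delta^{ab}$. We work on the event of A.6.

Suppose first that, at some scale, a feature $j\in G\cap H$ with $|\Delta_j|>\gamma$ is never removed. Let $y=\widehat C\alpha$ be as in Lemma 1, so that $|y_j|\ge0.95\gamma$. By Lemma 5, every round removes a feature $l$ with
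$$2r|y_l|\ge|y_j|-3r\zeta_{k_*}\|\alpha\|_1\ge0.9\gamma.$$
At least half of these $D^4/\gamma^2$ distinct features lie in $G$, and those have $|\Delta_l|\ge\gamma/(3r)$. Hence $\|\Delta_S\|_2^2\ge D^4/(18r^2)\ge120rD$.

Otherwise, at every scale, $S$ contains all $j\in G\cap H$ with $|\Delta_j|>\gamma$. Writing $H_\gamma$ for the reserve at scale $\gamma$, put
$$Y=\sum_\gamma\ \sum_{j:\ \gamma<|\Delta_j|\le2\gamma}\Delta_j^2\,\mathbf 1\{j\in H_\gamma\}.$$
Features outside the sets $G$ account for at most $\sum_\gamma4\gamma^2(2rD+4r/\gamma^2)\le3rD$ of this sum. So $\|\Delta_S\|_2^2\ge Y-3rD$.

Unconditionally, the terms of $Y$ are independent and lie in $[0,1]$. Feature $j$ is included with probability $\kappa/2\ge\frac18\min\{1,B\Delta_j^2/K\}$. Features belonging to no scale contribute at most 1 to $\Phi_\Delta(B)$. Thus $\mathbb EY\ge(\Phi_\Delta(B)-1)/8$, and Chernoff's bound gives $Y\ge124rD$ with high probability. ∎

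### A.8. Proof of Lemma 3

Condition on $S$. By Chernoff's bound, with high probability every part $T$ has $\|\Delta_T^{ab}\|_2^2\ge30D$ for all the pairs in question. Let $n$ be the number of rows of $Z$, and put $m=|S|+D$. With high probability, each class occurs at least $\pi n/2$ times.

Condition on the classes and write $Z=M+\Xi$. Let $P$ project $\mathbb R^n$ onto the vectors that are constant on classes, and put $Y=PZ=M+P\Xi$. Write $T'=S\setminus T$. Take $1/4$-nets of the relevant unit spheres, and apply the sub-Gaussian and Bernstein inequalities. With high probability, for all parts,
$$\|P\Xi\|=O(\sqrt m),\qquad\|\Xi_T^\top\Xi_{T'}\|=O(\sqrt{nm})$$
in operator norm.

The projection onto the row space of $M$ has trace at most $r$. Some part $T$ therefore carries at most $1/2$ of its diagonal sum in absolute terms, since there are $2r$ parts. Every vector in that row space then has at most half of its squared norm on $T$. For this part,
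$$\|M_T^\top h\|_2\le\|M_{T'}^\top h\|_2\quad\text{for all }h\in\mathbb R^n.\tag{9}$$

We have
$$Z_T^\top Z_{T'}=Y_T^\top Y_{T'}+\Xi_T^\top(\mathrm{Id}-P)\Xi_{T'}.$$
The first term has rank at most $r$, and the second has norm $O(\sqrt{nm})$. Hence any unit vector $w\in\mathbb R^T$ with $\Pi_Tw=0$ satisfies $\|Y_{T'}^\top Y_Tw\|_2=O(\sqrt{nm})$. Put $h=Y_Tw$. By (9),
$$\|h\|_2^2\le\|Y_T^\top h\|_2\le\|Y_{T'}^\top h\|_2+O(\sqrt m)\|h\|_2.$$
So $\|h\|_2^2=O(\sqrt{nm})$, and therefore $\|M_Tw\|_2^2=O(\sqrt{nm})$.

Each class occurs at least $\pi n/2$ times and $n\ge Dm/\pi^2$. It follows that $\langle w,\mu_T^c\rangle^2=O(D^{-1/2})\le1$ for every $c$. Thus $\|\Pi_T\Delta_T^{ab}\|_2^2\ge30D-4\ge25D$. ∎

### A.9. Proofs of the Useful Lemmas

**Proof of Lemma 4.** Let $d\ge1$ be the dimension, fix a Euclidean structure, and put $Q_i=\operatorname{conv}(\{\pm a_1,\dots,\pm a_i\}\cup\zeta\mathbb B)$. Let $U$ be the projection of $Q_{i-1}$ onto $a_i^\perp$.

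By symmetry and convexity, the longest chord of $Q_{i-1}$ parallel to $a_i$ passes through the origin. By hypothesis its length is at most $\|a_i\|_2/r$. Hence $\operatorname{vol}Q_{i-1}\le\|a_i\|_2\operatorname{vol}(U)/r$.

The length of the parallel chords of $Q_i$ is a nonnegative concave function on $U$, and it is at least $2\|a_i\|_2$ at the origin. So
$$\operatorname{vol}Q_i\ge2\|a_i\|_2\operatorname{vol}(U)/d\ge2\operatorname{vol}Q_{i-1}.$$
Since $Q_0=\zeta\mathbb B$ and $Q_m\subseteq A\mathbb B$, we get $2^m\le(A/\zeta)^r$. ∎

**Proof of Lemma 5.** Let $\hat a_1,\hat a_2,\dots$ be the selected inputs, and let $a_i$ be their approximations in the subspace. Suppose that
$$a_i=2r\Big(\sum_{l<i}\beta_la_l+\beta_0b\Big),\qquad\|\beta\|_1\le1,\quad\|b\|\le\zeta.$$
Then $\|\hat a_i-2r\sum_{l<i}\beta_l\hat a_l\|\le\zeta+2r\zeta\le3r\zeta$, so $\hat a_i$ would not have been selected. Lemma 4 therefore applies, and fewer than $D$ inputs are selected. Span thus stops because no distant input remains. ∎

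**Proof of Lemma 6.** Fix $j$. Let $N_j$ count the queries to feature $j$ on class 1, and put $t_j=\mathbb EN_j$. Let $P_g$ be the law of the transcript given $\Delta_j=g$. The KL divergence of a sign with mean $h$ from a sign with mean $g$ is at most $(g-h)^2/(1-g^2)$. By the chain rule,
$$\mathrm{KL}(P_h\|P_g)\le\tfrac43(g-h)^2\,\mathbb E_hN_j.$$

Let $g_0$ be a median of $|\Delta_j|$. Some $h$ with $|h|\le g_0$ has $\mathbb E_hN_j\le2t_j$. The triangle inequality for Hellinger distance gives, for $g\ge0$,
$$\int\big(\sqrt{dP_g}-\sqrt{dP_{-g}}\big)^2\le2\,\mathrm{KL}(P_h\|P_g)+2\,\mathrm{KL}(P_h\|P_{-g})\le22t_j\max\{g,g_0\}^2.$$

Revealing $|\Delta_j|$ can only increase $\mathbb Em_j^2$. Given $|\Delta_j|=g$, the expected square of the resulting posterior mean is
$$\frac{g^2}2\int\frac{(dP_g-dP_{-g})^2}{dP_g+dP_{-g}}\le g^2\min\big\{1,\ 22t_j\max\{g,g_0\}^2\big\}\le22\,\varphi_{t_j}(\max\{g,g_0\}),$$
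where $\varphi_t(g)=\min\{g^2,tg^4\}$.

Since $g_0$ is a median,
$$\mathbb E\varphi_t(\max\{|\Delta_j|,g_0\})\le\mathbb E\varphi_t(\Delta_j)+\tfrac12\varphi_t(g_0)\le2\,\mathbb E\varphi_t(\Delta_j).$$
Thus $\mathbb Em_j^2\le44\,\mathbb E\varphi_{t_j}(\Delta_1)$. This bound is concave and nondecreasing in $t_j$, and $\sum_jt_j\le B$. Summing over $j$ gives $44K\,\mathbb E\varphi_{B/K}(\Delta_1)=44\Phi_\nu(B)$. ∎
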